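# Parameter Consensus Without Function Consensus: Decentralized Gradient Flow on Factorized Linear Models Solves a Group-Sparse Personalization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which prediction functions decentralized parameter averaging learns when the local datasets conflict and each weight vector is the product of a trainable gain and a trainable vector. We study the full-gradient, continuous-time limit in which the learning and sharing rates vanish in a fixed ratio. Each gain is assumed to start above the norm of its vector; for diagonal linear networks, this covers almost every common initialization. For models linear in the products and losses such as the mean squared error, we prove the following on every connected graph and for every ratio of the rates. The parameters reach consensus, yet each device minimizes only its own loss. Among all tuples of local minimizers, the devices approach those that minimize a group-$\ell_1$ norm of their differences across links. Neither small initialization nor convergence is assumed. For nonlinear networks, we prove that every device becomes stationary for its own loss, in the products and on time average. If the products and remaining weights converge, the selection rule also holds locally, at nondegenerate limits and for two-layer ReLU networks. As a consequence, in noiseless Gaussian regression on well-connected graphs, plain parameter averaging exactly recovers local models that differ in few coordinates, with a nearly minimal number of samples.

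## I. Introduction

In multi-hop federated learning (FL), devices train on private data and communicate only with their neighbors. The standard algorithm alternates a local gradient step of size $\eta$ with a parameter-averaging step of size $\varepsilon$. For convex losses, this drives all devices toward one model when $\varepsilon/\eta$ is large [2], [3].

Taya *et al.* [1] argued that, for neural networks (NNs), agreement should be measured between *functions*. They proved that an idealized function-space algorithm keeps the devices within $O(\eta/(\varepsilon\lambda_2))$ of one another, where $\lambda_2$ is the algebraic connectivity. They approximated it by consensus-based multi-hop federated distillation (CMFD). Their case against parameter averaging rests on experiments and on the toy model $f(x)=abx$, in which equal functions can have distant parameters.

What parameter averaging itself does in function space was left undetermined, even for this toy model. Two questions arise.

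*Limit under conflicting data:* Suppose that no model is optimal for all devices. Standard non-convex analyses assume Lipschitz gradients, bounded gradient dissimilarity, or coercivity in parameter space [4], [5]. These assumptions fail when weights are multiplied together. Does parameter consensus still imply function consensus?

*Selection among optima:* A device with few samples has many models that fit its data. Which one does communication select, and is the choice statistically useful?

We answer both questions for the continuous-time dynamics of factorized models. Let $v_{ik}=a_{ik}b_{ik}$ be the effective weight of unit $k$ at device $i$. The selection is governed by

$$\Omega(v)=\sum_k\Big(\sum_{\{i,j\}\in E}|v_{ik}-v_{jk}|^2\Big)^{1/2},\tag{1}$$

where $E$ is the set of links. This group-$\ell_1$ seminorm favors solutions in which most units are exactly shared and a few are personalized. It appears nowhere in the algorithm. Table I compares the resulting limit with related ones.

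**Table I. Limits of gradient flows with squared loss ($\kappa=\varepsilon/\eta$)**

| Method | Model | Limit |
|---|---|---|
| Parameter averaging [3] | Linear | Minimizes loss plus $\kappa$ times a quadratic disagreement |
| Centralized training [10] | Diagonal network | Least $\ell_1$ norm as the initialization vanishes |
| CMFD (Proposition 1) | Factorized linear | Minimizes loss plus $\kappa$ times a quadratic disagreement |
| Parameter averaging (Theorem 2) | Factorized linear | Local optima with least $\Omega$, for every $\kappa$ and initialization scale |

All of our results assume that each gain initially exceeds the norm of its vector. The contributions are as follows.

1. For NNs containing factorized units, every device's own gradient in the effective weights has mean square $O(\log T/T)$ over $[0,T]$, however strong the averaging is (Theorem 1).
2. For models linear in the effective weights, with losses such as the mean squared error (MSE), the devices approach the tuples of local minimizers with least $\Omega$. We also obtain exact asymptotics for the parameter disagreement (Theorem 2, the main result).
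3. For nonlinear NNs whose effective weights converge, the selection rule holds on the tangent space at a nondegenerate limit. For two-layer ReLU networks, it holds within the limiting activation pattern (Theorem 3).
4. Suppose that $n$ linear models in $\mathbb R^d$ differ in $s$ coordinates. On well-connected graphs, about $d/n+s\log d$ noiseless Gaussian samples per device suffice to recover all of them (Theorem 4).

Section II reviews related work, and Section III defines the problem. Section IV analyzes the dynamics, Section V evaluates the consequences, and Section VI concludes. Proofs are in the appendices.

## II. Related Works

*Decentralized optimization:* Parameter averaging is a gradient method for the local losses plus a quadratic disagreement penalty [3], [4]. Zhu *et al.* [6] showed that the critical points of this objective have exact consensus in distributed matrix factorization. We study the regime in which its infimum is not attained. Fang *et al.* [7] analyze peer-to-peer distillation in function space under a frozen-kernel condition.

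*Implicit bias:* For overparameterized linear models with a common solution, local-update methods can recover the centralized solution [8]. A perturbative regularizer for FedAvg is derived in [9]. In centralized training, $\ell_1$-type biases arise from vanishing initialization [10] or exponentially tailed losses [11], [12]. Here the bias arises from conflict between devices.

We borrow two ideas from this literature: an almost monotone quantity like the normalized margin of [11], and a time-averaged optimality certificate like that of [12]. The conservation of $a^2-|b|^2$ under centralized gradient flow, and the invariance of the cone $a>|b|$, are known [13], [14]. Our main tool is an asymptotically sharp estimate of how averaging breaks this conservation law.

*Personalization:* Local steps can be interpreted as optimizing a quadratically regularized personalization objective [18]. Reptile and FedAvg can learn a shared subspace in two-layer linear networks [15], [16]. Those results use isotropic population losses, so each task has a unique optimum and the selection question does not arise. Explicit group-$\ell_1$ penalties and their variational form are classical in multi-task learning [17]. Estimators designed for sparse differences between tasks appear in [19]. We show that plain averaging produces such an estimator.

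## III. Problem Statement

There are $n\ge2$ devices on a connected graph with Laplacian $L$ and eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. For a tuple $x=(x_i)$ of vectors, let $\bar x$ be its mean and put $\tilde x_i=x_i-\bar x$. Define

$$\|x\|^2=\sum_i|x_i|^2,\qquad \|x\|_L^2=\langle x,Lx\rangle=\sum_{\{i,j\}\in E}|x_i-x_j|^2.$$

Then $\lambda_2\|\tilde x\|^2\le\|x\|_L^2\le\lambda_n\|\tilde x\|^2$.

The parameters $w_i$ of device $i$ consist of finitely many *factorized units* $\theta_{ik}=(a_{ik},b_{ik})\in\mathbb R\times\mathbb R^{d_k}$ and remaining weights $h_i$. For positive gains, the prediction function depends on a unit only through $v_{ik}=a_{ik}b_{ik}$. Examples are:

- the diagonal linear network $\sum_k a_kb_kx_k$, which is the toy model of [1] in $d$ dimensions;
- the two-layer ReLU network $\sum_k\pm a_k\max\{\langle b_k,x\rangle,0\}$;
- either model on top of a trainable backbone with weights $h$.

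The local loss is therefore $F_i(w_i)=\ell_i(v_i,h_i)$. We write $v_k=(v_{ik})_i$, and similarly for other quantities, so that $\Omega(v)=\sum_k\|v_k\|_L$.

The parameter-averaging baseline of [1] is

$$w\leftarrow(I-\varepsilon L)\big(w-\eta(\nabla F_i(w_i))_i\big).\tag{2}$$

Let $\eta\to0$ with $\kappa=\varepsilon/\eta>0$ fixed. Define

$$\Lambda(v,h)=\sum_i\ell_i(v_i,h_i)+\frac\kappa2\|h\|_L^2,\qquad G_{ik}=\nabla_{v_{ik}}\ell_i(v_i,h_i).$$

The limiting flow is

$$\dot a_{ik}=-\langle G_{ik},b_{ik}\rangle-\kappa(La_k)_i,\qquad \dot b_{ik}=-a_{ik}G_{ik}-\kappa(Lb_k)_i,\qquad \dot h=-\nabla_h\Lambda.\tag{3}$$

**Assumption 1.** Each $\ell_i$ is nonnegative and locally Lipschitz. It is either $C^1$ or definable in an o-minimal structure.

The second alternative covers ReLU networks with MSE or cross-entropy on finite datasets. In that case, solutions are locally absolutely continuous, gradients denote selections of Clarke subgradients, and (3) holds almost everywhere. We use the chain rule of [20]: if $\ell$ is locally Lipschitz and definable and $x(t)$ is absolutely continuous, then for almost every $t$, $\frac d{dt}\ell(x)=\langle g,\dot x\rangle$ for all $g\in\partial\ell(x)$.

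**Assumption 2.** $a_{ik}(0)>|b_{ik}(0)|$ for all $i$ and $k$.

For scalar units with a common initialization, this requires only $|a_k|\ne|b_k|$, since we may exchange the two factors or negate both. For vector units it is a real restriction. It places no condition on the overall scale.

The main theorem uses one more assumption.

**Assumption 3.** There are no remaining weights $h$, and $\ell_i(v_i)=\psi_i(\Phi_iv_i)$. Here $\Phi_i$ is any matrix, and $\psi_i\ge0$ is $C^2$, has a positive definite Hessian everywhere, and attains its minimum.

This implies Assumption 1. It holds for the *factorized linear model*

$$f(x;w)=\sum_k a_k\,\phi_k(x)b_k\tag{4}$$

with arbitrary fixed matrix-valued features $\phi_k$ and MSE under any local distribution with finite second moments. It also holds for the Kullback–Leibler loss on finite datasets with strictly positive soft labels, when (4) gives the logits. The features may be nonlinear and linearly dependent. The losses are generally non-convex in $w$.

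Under Assumption 3, consider the problem

$$\operatorname*{minimize}_v\ \Omega(v)\quad\text{subject to}\quad v_i\in\arg\min\ell_i\ \text{ for every } i.\tag{5}$$

Its solution set $\mathcal V^\star$ is nonempty (Appendix D). Its value $\Omega^\star$ is positive exactly when the local losses have no common minimizer. Problem (5) involves neither $\kappa$ nor the initialization.

## IV. Parameter Averaging in Function Space

### A. Convergence to local stationarity

Throughout, $C$ denotes a time-independent constant that may change from line to line. Define

$$U=\tfrac14\|\theta\|^2,\qquad P=\tfrac\kappa2\|\theta\|_L^2,\qquad \mathcal E=\Lambda+P.$$

The flow (3) is the gradient flow of $\mathcal E$, and differentiation gives

$$\dot{\mathcal E}=-\|\dot w\|^2,\qquad \dot U+P=-\langle G,v\rangle.\tag{6}$$

In particular, $P$ is bounded and $\int\|\dot w\|^2dt\le\mathcal E(0)$.

Let $m_{ik}=(a_{ik}^2-|b_{ik}|^2)^{1/2}$ and $M_k=\sum_i\log m_{ik}$. Local training conserves $m_{ik}$. Because $\log m$ is concave, averaging increases $M_k$.

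**Lemma 1.** Under Assumptions 1 and 2, every solution extends to $[0,\infty)$, and $m_{ik}(t)\ge m_0:=\min_{i,k}m_{ik}(0)$. Moreover,

$$\kappa\frac{\|\theta_k\|_L^2}{\bar a_k^2}\le C\dot M_k,\qquad \|G_k\|^2\le C\big(\|\dot b_k\|^2+\kappa\dot M_k\big).\tag{7}$$

*Proof:* See Appendix B.

A persistent local gradient would thus force exponential growth of the weights, which the finite energy excludes.

**Theorem 1.** Under Assumptions 1 and 2, for every $T>0$,

$$\frac1T\int_0^T\sum_i|\nabla_{v_i}\ell_i(v_i,h_i)|^2dt\le\frac{C(1+\kappa)\log(2+T)}{T}.\tag{8}$$

For a common initialization and $\kappa\ge1$, the constant $C$ is independent of $\kappa$.

*Proof:* See Appendix B.

The left side measures each device's own gradient, rather than the gradient of the global loss. It is small once $T\gg\kappa\log\kappa$, where one unit of time corresponds to $1/\eta$ iterations.

### B. Selection among local optima

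We first relate $\Omega$ to the parameters. For one unit,

$$v_i-v_j=a_i(b_i-b_j)+(a_i-a_j)b_j.$$

Hence $\|v_k\|_L\le(|\bar\theta_k|+\|\tilde\theta_k\|)\|\theta_k\|_L$. Summing over $k$ with the Cauchy–Schwarz inequality gives

$$\Omega(v)\le\Big(2\sqrt{U/n}+C\sqrt P\Big)\sqrt{2P/\kappa}.\tag{9}$$

Thus effective weights can remain different while $P\to0$, provided that $U\to\infty$. The next lemma sharpens (7) in this regime.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $U(t)\to\infty$. Suppose that either

- (a) $b(t)$ is bounded, or
- (b) $\sup_{t\le T}U(t)P(t)+\int_0^T\sqrt P\,\|\dot\theta\|\,dt\le U(T)^{o(1)}$.

Then, for every fixed tuple $z$ of effective weights,

$$\limsup_{T\to\infty}\frac1{\log U(T)}\int_0^T\langle G,z\rangle^2dt\le\frac{n\kappa}2\,\Omega(z)^2.\tag{10}$$

Consequently, if functions $Y\ge0$ and $e$ satisfy

$$\dot U+Y\le-\langle G,z\rangle+e,\qquad \int_0^Te^2dt=o(\log U(T)),\tag{11}$$

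then $\liminf_{t\to\infty}UY\le n\kappa\,\Omega(z)^2/8$.

*Proof:* See Appendix C.

The constant $n\kappa/8$ is exactly the one that appears on squaring (9). This match identifies the limit.

**Theorem 2.** Let Assumptions 2 and 3 hold. For every connected graph and every $\kappa>0$:

1. The excess local losses $\ell_i(v_i(t))-\min\ell_i$ and the parameter disagreement $\|w(t)\|_L^2$ are $O(\sqrt{\log t/t})$.
2. $\Omega(v(t))\to\Omega^\star$ and $\operatorname{dist}(v(t),\mathcal V^\star)\to0$.
3. If $\Omega^\star>0$, then

$$\|w(t)\|^2\sim2\Omega^\star\sqrt{n\kappa t},\qquad \|w(t)\|_L^2\sim\frac{\Omega^\star}2\sqrt{\frac n{\kappa t}}.\tag{12}$$

*Proof:* See Appendix D.

When $\Omega^\star>0$, no single model is optimal for all devices. The functions therefore stay apart although the parameter disagreement vanishes. Appendix A gives two small examples.

### C. Nonlinear networks

Without convexity, the selection rule holds in a local form. Unlike Theorems 1 and 2, the following result assumes convergence.

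**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $(v(t),h(t))\to(v^\infty,h^\infty)$. Then the limit is a critical point of $\Lambda$. Moreover,

$$\Omega(v^\infty)\le\Omega(v^\infty+z)$$

in each of the following cases.

1. Near the limit, $\Lambda$ is $C^2$ and its critical points form a $C^1$ manifold. The tangent space at the limit equals the kernel of the Hessian and contains $(z,z')$ for some $z'$.
2. The model is the two-layer ReLU network, and $\ell_i$ depends only on its outputs on a finite dataset $\mathcal D_i$. On $\mathcal D_i$, the weights $v_i^\infty+z_i$ give the same outputs and pre-activation signs (negative, zero, or positive) as $v_i^\infty$.

*Proof:* See Appendix E.

The second case allows any width and requires no nondegeneracy.

### D. The discrete algorithm

Under Assumption 3, the vector field (3) is $C^1$, and (2) is a consistent one-step scheme for it. The iterates therefore converge to the flow uniformly on bounded time intervals.

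It follows from Theorem 2 that, for fixed $\kappa$ and any tolerance, there is a $T_0$ with the following property. For every $T>T_0$ and all sufficiently small $\eta$, all iterates numbered from $T_0/\eta$ to $T/\eta$ have effective weights within that tolerance of $\mathcal V^\star$. We make no claim about infinitely many iterations at fixed rates, because the curvature grows with the weights.

## V. Performance Evaluation

### A. Recovery of personalized models

Consider the diagonal linear network on $\mathbb R^d$ with MSE. Device $i$ has $N$ samples with noiseless labels $\langle v_i^{\rm true},x\rangle$. All inputs are independent standard Gaussian vectors. The vectors $v_i^{\rm true}$ may be dense, but they agree outside one unknown set of at most $s\ge1$ coordinates.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$ and

$$N\ge C_0\Big(\frac dn+\frac{\lambda_n}{\lambda_2}\,s\log(2d)+\log\frac n\delta\Big).\tag{13}$$

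With probability at least $1-\delta$, the flow satisfies $v_i(t)\to v_i^{\rm true}$ at every device. This holds simultaneously for all such targets, all $\kappa>0$, and all initializations satisfying Assumption 2.

*Proof:* See Appendix F.

By linear algebra, any method that recovers all such targets needs $nN\ge d$ and $N\ge s$. Thus (13) is optimal up to logarithmic factors when $\lambda_n/\lambda_2$ is bounded, as on expanders and complete graphs. An isolated device needs $d$ samples. The algorithm is not told $s$ or the differing coordinates.

### B. Comparison with distillation

For model (4), the same continuous-time limit of CMFD is the gradient flow, in $w$, of

$$\Lambda_{\rm D}(v)=\sum_i\ell_i(v_i)+\kappa\sum_{\{i,j\}\in E}\sum_{x\in\mathcal D_{\rm s}}|f_i(x)-f_j(x)|^2,$$

where $\mathcal D_{\rm s}$ is the finite public dataset.

**Proposition 1.** For model (4), under Assumptions 2 and 3, $\Lambda_{\rm D}$ converges exponentially to its global minimum along the CMFD flow. In particular, the limiting squared disagreement on $\mathcal D_{\rm s}$ is $O(1/\kappa)$.

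*Proof:* See Appendix G.

On the same model and data, the two algorithms of [1] therefore solve different problems. Under distillation, $\kappa$ controls how closely the functions agree. Under parameter averaging, it has no effect on the limiting problem.

## VI. Conclusion

We identified the function-space limit of continuous-time parameter averaging for factorized linear models with dominant initial gains. Every device fits its own data, and communication selects the fits that are closest in the group-$\ell_1$ seminorm (1). This confirms the concern of [1] that parameter agreement does not measure function agreement. It also shows that the remaining disagreement can be statistically useful.

Three problems remain open here. The first is to prove convergence of the effective weights for nonlinear NNs. The second is to treat fixed rates over an infinite horizon, with stochastic gradients or weight decay. The third concerns fully connected two-layer linear networks with a dominant first layer, where we conjecture that a nuclear norm replaces $\Omega$.

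## Appendix A. Toy Models

Take $f(x)=abx$, two devices, and the common ground truth $x^2$. Device 1 observes $x=1$, and device 2 observes $x=2$. Then

$$\ell_1(v)=(v-1)^2,\qquad \ell_2(v)=4(v-2)^2,$$

and the globally optimal slope is $9/5$.

Start from any common initialization with $|a|\ne|b|$. With public input $x=1$, CMFD converges to slopes that differ by $4/(4+5\kappa)$, and both tend to $9/5$ as $\kappa\to\infty$. Parameter averaging converges to slopes $1$ and $2$ for every $\kappa$, although $|w_1-w_2|^2\sim(2\kappa t)^{-1/2}$.

To see the selection rule, take a diagonal network with two coordinates. Suppose that the data of device 1 force its effective weights to be $(0,0)$. Device 2 has the single input $(2,1)$ with label $2$. Its weights converge to $(1,0)$, so one coordinate is personalized and the other is exactly shared.

## Appendix B. Proofs of Lemma 1 and Theorem 1

Fix a unit and omit $k$. Write $[\theta,\theta']=aa'-\langle b,b'\rangle$. The gradient terms of (3) cancel in $[\theta_i,\dot\theta_i]$. Inside the convex cone $a>|b|$,

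$$[\theta_i,\theta_j]\ge a_ia_j-|b_i||b_j|\ge m_im_j.$$

Therefore, while all devices remain in the cone,

$$\dot m_i=\kappa\sum_{j:\{i,j\}\in E}\Big(\frac{[\theta_i,\theta_j]}{m_i}-m_i\Big)\ge-\kappa(Lm)_i.$$

Since $e^{-\kappa tL}$ is a stochastic matrix, $m_i(t)\ge m_0$. Also, (6) gives

$$\|w(T)-w(0)\|\le\sqrt{T\mathcal E(0)}.\tag{14}$$

The solution can thus neither leave the cone nor blow up in finite time.

The Hessian of $\Psi(\theta)=-\frac12\log[\theta,\theta]$ has eigenvalues $(a+|b|)^{-2}$ and $(a-|b|)^{-2}$. Any remaining eigenvalues equal $(a^2-|b|^2)^{-1}$. All are at least $1/(4a^2)$, so

$$\dot M=\kappa\sum_{\{i,j\}\in E}\langle\nabla\Psi(\theta_i)-\nabla\Psi(\theta_j),\theta_i-\theta_j\rangle\ge\frac{\kappa\|\theta\|_L^2}{4\max_i a_i^2}.$$

As $\max_i a_i\le n\bar a$, this proves the first inequality in (7).

Since $P$ is bounded and $a_i\ge m_0$, we have $|\tilde a_i|\le C$ and $\bar a/a_i\le C$. The second inequality now follows from $G_i=-(\dot b_i+\kappa(Lb)_i)/a_i$. For later use, we rewrite this identity as

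$$G=-\frac{\kappa Lb}{\bar a}+g,\qquad g_i=-\frac{\dot b_i+\tilde a_iG_i}{\bar a}.\tag{15}$$

Finally, $m_i\le2\sqrt U$ gives

$$M(T)-M(0)\le n\log\big(2\sqrt{U(T)}/m_0\big).\tag{16}$$

Integrate (7), apply (14) and (16), and sum over the units to obtain (8). For a common initialization, $\mathcal E(0)$ is independent of $\kappa$. All constants above are then uniform over $\kappa\ge1$. ∎

## Appendix C. Proof of Lemma 2

Fix a unit and omit $k$; the quantities $U$ and $P$ still refer to all units. Fix $\delta>0$, take $T$ large, and put

$$\Gamma=\log U(T),\qquad R=U(T)^\delta,\qquad q=[\bar\theta,\bar\theta],\qquad \omega=\|\theta\|_L/\bar a.$$

By (7) and (16),

$$\int_0^T(\omega^2+\|G\|^2)\,dt\le C\Gamma.\tag{17}$$

Let $t_0$ be the first time at which $M\ge\frac n2\log R$, or $T$ if there is no earlier such time. By (7),

$$\int_0^{t_0}\|G\|^2dt\le C(1+\delta\Gamma),\tag{18}$$

with $C$ independent of $\delta$. It remains to treat $[t_0,T]$ when $t_0<T$. Since $M$ is nondecreasing and $\Psi$ is convex, $q\ge e^{2M/n}\ge R$ on this interval.

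Let $Q=\sum_im_i^2$. Boundedness of $\tilde\theta$ and (3) give

$$Q=nq+O(1),\qquad \dot Q=2\kappa\big(\|b\|_L^2-\|a\|_L^2\big).\tag{19}$$

We next bound $\|a\|_L$. Eliminating $G_i$ from (3) yields

$$\kappa(La)_i=-\dot a_i+\langle b_i/a_i,\ \dot b_i+\kappa(Lb)_i\rangle.$$

Put $\beta=\bar b/\bar a$. We have $|b_i/a_i|<1$ and

$$|b_i/a_i-\beta|=|\tilde b_i-\beta\tilde a_i|/a_i\le C\omega.$$

Thus $\|L(a-\langle\beta,b\rangle)\|\le C\rho$, where $\rho=\|\dot\theta\|+\omega\|\theta\|_L$. It follows that $\|a\|_L\le|\beta|\|b\|_L+C\rho$, and hence

$$\|a\|_L^2\le|\beta|^2\|b\|_L^2+C\rho\|\theta\|_L.$$

Insert this into (19) and use $1-|\beta|^2=q/\bar a^2$. Divide by $Q$ and integrate. Since $nm_0^2\le Q\le4U$,

$$\Big(\frac{2\kappa}n-o(1)\Big)\int_{t_0}^T\frac{\|b\|_L^2}{\bar a^2}dt\le\Gamma+C+C\int_{t_0}^T\frac{\rho\|\theta\|_L}{q}dt.\tag{20}$$

The last integral tends to zero under either hypothesis.

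- In case (a), $\bar a/q\le C/\sqrt R$ and $\rho\|\theta\|_L\le C\bar a(\|\dot\theta\|\omega+\omega^2)$. By (17), the integral is at most $C\Gamma/\sqrt R$.
- In case (b), $\rho\|\theta\|_L\le C(\sqrt P\|\dot\theta\|+\omega^2\sqrt{UP})$. The integral is at most $U(T)^{o(1)}\Gamma/R$.

Since $\bar a^2\ge R$, the remainder in (15) satisfies $\int_{t_0}^T\|g\|^2dt\le C\Gamma/R\to0$. Also, $|\langle Lb,z\rangle|\le\|b\|_L\|z\|_L$. Combining (15), (18), and (20), and restoring $k$, we obtain

$$\limsup_{T\to\infty}\frac1\Gamma\int_0^T\langle G_k,z_k\rangle^2dt\le\frac{n\kappa}2\|z_k\|_L^2+C\delta\|z_k\|^2.$$

Let $\delta\to0$. The triangle inequality in $L^2[0,T]$, applied to the sum over $k$, gives (10).

Now assume (11), and suppose that $UY\ge c>0$ for all large $t$. At these times,

$$(-\langle G,z\rangle+e)^2\ge4c\,\dot U/U.$$

This is trivial if $\dot U\le0$. Otherwise it follows from $(\dot U+Y)^2\ge4Y\dot U$. Integrating and using (10) gives $4c\le n\kappa\,\Omega(z)^2/2$. ∎

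## Appendix D. Proof of Theorem 2

Subtract constants so that $\min\ell_i=0$. Here $w=\theta$. Define

$$\mathcal N=\{(y,\dots,y):\Phi_iy=0\text{ for all }i\}.$$

Both $\Lambda$ and $\Omega$ are invariant under translations in $\mathcal N$, and $G\perp\mathcal N$. On $\mathcal N^\perp$, the expression $\Omega(v)+\sum_i|\Phi_iv_i|$ is a norm.

Each $\psi_i$ has compact sublevel sets and is strongly convex on each of them. The same holds for its restriction to the range of $\Phi_i$. Consequently, (5) has a solution $v^\star$, and along the trajectory

$$\Lambda\le C\|G\|^2,\qquad \|v^\circ\|\le C(1+\Omega(v)),\tag{21}$$

where $v^\circ$ is the projection of $v$ onto $\mathcal N^\perp$.

*Step 1: Initial bounds.* Convexity gives $\langle G,v-v^\star\rangle\ge\Lambda$. Hence, by (6),

$$\dot U+\mathcal E\le-\langle G,v^\star\rangle.\tag{22}$$

Integrate, using Theorem 1 and the monotonicity of $\mathcal E$. For $T\ge2$,

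$$U(T)+T\mathcal E(T)\le C\sqrt{T\log T}.\tag{23}$$

This proves the first assertion. It also gives $\int_T^\infty\|\dot\theta\|^2dt=\mathcal E(T)$. By (9) and (21), $\|v^\circ(T)\|\le C\sqrt{\log T}$.

*Step 2: The difference $r=\dot U-\mathcal E$ is small.* For each unit,

$$\tilde a_ib_i+a_i\tilde b_i=v_i-\bar a\bar b+\tilde a_i\tilde b_i=\tilde v_i+O(P).$$

Pairing (3) with $\tilde\theta$ therefore gives

$$\langle\dot\theta,\tilde\theta\rangle=-\langle G,\tilde v\rangle-2P+O(P\|G\|).$$

Together with (6), this yields

$$r=-\Lambda+\langle\dot\theta,\tilde\theta\rangle-n\langle\bar G,\bar v\rangle+O(P\|G\|).$$

Because $G\perp\mathcal N$, we may replace $v$ by $v^\circ$ in the third term. Since $Lb$ has mean zero, (15) gives $|\bar G|\le C(\|\dot\theta\|+\sqrt P\|G\|)$. Thus, for $t\ge2$,

$$|r|\le C\|G\|^2+C\sqrt{\log t}\,\big(\|\dot\theta\|+\sqrt P\|G\|\big).$$

By Theorem 1, (23), and the Cauchy–Schwarz inequality,

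$$\int_T^{2T}|r|\,dt\le C\big(1+\sqrt{T\mathcal E(T)}\big)\log T\le T^{1/4+o(1)}.\tag{24}$$

*Step 3: The product $U\mathcal E$ converges.* We have $\dot U^2\le U\|\dot\theta\|^2=-U\dot{\mathcal E}$. Hence

$$\frac d{dt}(U\mathcal E)\le\dot U(\mathcal E-\dot U)=-r(\mathcal E+r)\le\mathcal E|r|.$$

By (23) and (24), the integral of $\mathcal E|r|$ over $[T,2T]$ is at most $T^{-1/4+o(1)}$. This is summable over dyadic $T$. Thus $U\mathcal E$ converges to a finite limit $c\ge0$.

By (9) and (21), $v^\circ$ is bounded. Its limit points are feasible for (5), because $\Lambda\to0$. Using (9) and $P\le\mathcal E\to0$, we get

$$(\Omega^\star)^2\le\liminf\Omega(v)^2\le\limsup\Omega(v)^2\le\frac{8c}{n\kappa}.\tag{25}$$

*Step 4: Identification of the limit.* Suppose that $c>0$. Then $U\sim c/\mathcal E\ge t^{1/2-o(1)}$, and $UP$ is bounded. Moreover,

$$\int_T^{2T}\sqrt P\,\|\dot\theta\|\,dt\le\sqrt T\,\mathcal E(T)\le C\sqrt{\log T}.$$

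Condition (b) of Lemma 2 therefore holds. Apply that lemma to (22), with $Y=\mathcal E$, $z=v^\star$, and $e=0$. It gives $c\le n\kappa(\Omega^\star)^2/8$, which is also true if $c=0$.

All inequalities in (25) are thus equalities. Every limit point of $v^\circ$ lies in $\mathcal V^\star$. Since $\mathcal V^\star+\mathcal N=\mathcal V^\star$, the second assertion follows.

*Step 5: Asymptotics.* Let $\Omega^\star>0$ and $I(t)=\int_0^t\mathcal E$. By (24), $|U-I|\le t^{1/4+o(1)}$, so $I\sim U$. Hence $I\dot I\to c$, and $U\sim\sqrt{2ct}$.

Inequality (9) gives $\liminf UP\ge c$, while $P\le\mathcal E$. Thus $UP\to c$. Substituting $c=n\kappa(\Omega^\star)^2/8$, $\|w\|^2=4U$, and $\|w\|_L^2=2P/\kappa$ proves (12). ∎

## Appendix E. Proof of Theorem 3

By Theorem 1 and (6), $\nabla\Lambda=(G,-\dot h)$ tends to zero along a sequence of times. The Clarke subdifferential has a closed graph, so the limit is critical.

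We claim that in both cases

$$\langle\nabla\Lambda,(z,z')\rangle=o(\|\nabla\Lambda\|)\quad\text{as }(v,h)\to(v^\infty,h^\infty),\tag{26}$$

where $z'$ is absent in the second case.

In the first case, let $H$ be the Hessian at the limit. Let $y$ be the displacement of $(v,h)$ from a nearest point of the critical manifold. Then $\nabla\Lambda=Hy+o(\|y\|)$. The vector $y$ is normal to a tangent space that converges to $\ker H$, so $\|y\|\le C\|\nabla\Lambda\|$. Since $H(z,z')=0$, claim (26) follows.

In the second case, fix $x\in\mathcal D_i$. Units with zero limiting pre-activation satisfy $\langle z_{ik},x\rangle=0$. The signed sum of $\langle z_{ik},x\rangle$ over units with positive limiting pre-activation also vanishes. Near $v^\infty$, small translations along $z$ therefore preserve all training outputs. Every subgradient there is orthogonal to $z$, which gives (26).

We may assume $\Omega(v^\infty)>0$. Since $|b_{ik}|^2\le|v_{ik}|$, the vector $b$ is bounded. If every $M_k$ were bounded, then $a$ would be bounded and (7) would give $\int_0^\infty P\,dt<\infty$. By (9), this contradicts $\Omega(v^\infty)>0$. Some nondecreasing $M_k$ therefore diverges, and (16) gives $U\to\infty$.

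By (6),

$$\dot U+P=-\langle G,v^\infty+z\rangle+e,\qquad e=\langle G,v^\infty-v\rangle+\langle G,z\rangle.$$

Convergence and (26) give $|e|\le o(1)\|G\|+C\|\dot h\|$. By (17) and (6), $\int_0^Te^2dt=o(\log U(T))$. Inequality (9) and Lemma 2(a), with $Y=P$, now yield

$$\Omega(v^\infty)^2\le\frac8{n\kappa}\liminf UP\le\Omega(v^\infty+z)^2.\qquad∎$$

## Appendix F. Proof of Theorem 4

By Theorem 2, it suffices to show that $v^{\rm true}$ is the unique solution of (5). Let $X_i$ be the local input matrices, and put

$$\mathcal Xz=(X_iz_i/\sqrt N)_i,\qquad \chi=\lambda_n/\lambda_2,\qquad \tau=\lceil16\chi s\rceil.$$

For a set $J$ of coordinates, let $\mathcal Z_J=\{z:\tilde z_k=0\text{ for all }k\notin J\}$. We first show that, with probability at least $1-\delta$,

$$\tfrac34\|z\|\le\|\mathcal Xz\|\le\tfrac32\|z\|\quad\text{whenever }z\in\mathcal Z_J,\ |J|\le2\tau.\tag{27}$$

We use the following bound [21]. For an $n_1\times n_2$ standard Gaussian matrix $A$, with probability at least $1-2e^{-u^2/2}$, every unit vector $y$ satisfies

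$$\big||Ay|-\sqrt{n_1}\big|\le\sqrt{n_2}+u.$$

Decompose $z\in\mathcal Z_J$ orthogonally as $z'+z''$. Here each $z_i'$ is supported on $J$, while $z_i''$ is common to all devices and supported outside $J$. Let $\Pi$ project onto the space of possible values of $\mathcal Xz'$. This space has dimension at most $2\tau n$ and is independent of the columns outside $J$.

Apply the Gaussian bound to three kinds of matrices:

- the columns $J$ of each $X_i$;
- the pooled $nN\times d$ input matrix;
- the pooled columns outside $J$, projected by $\Pi$, conditionally on the columns in $J$.

Take $u^2=C(\tau\log(2d)+\log(n/\delta))$, and use a union bound over the devices and the at most $(d+1)^{2\tau}$ sets $J$. For large $C_0$, condition (13) gives

$$\|\mathcal Xz'\|^2=(1\pm0.1)\|z'\|^2,\quad \|\mathcal Xz''\|^2=(1\pm0.1)\|z''\|^2,\quad \|\Pi\mathcal Xz''\|\le0.1\|z''\|.$$

Expanding $\|\mathcal Xz'+\mathcal Xz''\|^2$ proves (27).

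We finish with the sorting argument of [22]. Suppose that $\mathcal Xz=0$ and $\Omega(v^{\rm true}+z)\le\Omega(v^{\rm true})$. Let $J_0$ be the set of coordinates in which the targets differ. The triangle inequality gives $\sum_{k\notin J_0}\|z_k\|_L\le\sum_{k\in J_0}\|z_k\|_L$. Therefore,

$$\sum_{k\notin J_0}\|\tilde z_k\|\le\sqrt{\chi s}\,\|\tilde z_{J_0}\|.$$

Sort the remaining coordinates by decreasing $\|\tilde z_k\|$, and divide them into consecutive groups $J_1,J_2,\dots$ of size $\tau$, the last possibly smaller. Set $y=z-\sum_{j\ge2}\tilde z_{J_j}$, which belongs to $\mathcal Z_{J_0\cup J_1}$. Then

$$\sum_{j\ge2}\|\tilde z_{J_j}\|\le\tau^{-1/2}\sum_{k\notin J_0}\|\tilde z_k\|\le\tfrac14\|\tilde z_{J_0}\|\le\tfrac14\|y\|.$$

Since $\mathcal Xy=-\sum_{j\ge2}\mathcal X\tilde z_{J_j}$, inequality (27) gives $\frac34\|y\|\le\frac38\|y\|$. Thus $y=0$, and the preceding display gives $z=0$. ∎

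## Appendix G. Proof of Proposition 1

The objective $\Lambda_{\rm D}$ depends only on $v$. Its gradient flow therefore conserves every $m_{ik}$, so $a_{ik}\ge m_0$. The flow exists for all time by the argument for (14).

The function $\Lambda_{\rm D}$ also has the form in Assumption 3, with the public prediction differences appended to the linear map. The first inequality in (21) thus applies to $\Lambda_{\rm D}-\min\Lambda_{\rm D}$. Hence

$$\dot\Lambda_{\rm D}\le-\|\dot b\|^2\le-m_0^2\|\nabla_v\Lambda_{\rm D}\|^2\le-C^{-1}(\Lambda_{\rm D}-\min\Lambda_{\rm D}).$$

This proves exponential convergence. The disagreement bound follows from $\min\Lambda_{\rm D}\le\sum_i\ell_i(0)$. ∎
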